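# The Limits of Utility Design for Channel Allocation in Frequency-Selective Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how well $N$ links can share $N$ fading channels when each link maximizes a designed utility, computed from its own channel gains and the interference on the channel it evaluates. Performance is the sum-rate of the worst pure Nash equilibrium. The direct gains are i.i.d. with an exponentially-dominated tail, as in Rayleigh fading. Bistritz and Leshem designed a game, the M-FSIG, whose pure price of anarchy tends to one. We show that the best possible rate is $1+\Theta(1/(\ln N\ln\ln N))$. The lower bound holds for every design and every array of cross gains in which almost all interference-to-noise ratios are much larger than $1/\ln N$, even if the designer knows the array. An explicit game attains this order for all positive cross gains. We also treat natural designs, which never reward interference and ignore channel labels. Their best guarantee over all interference regimes is $1+(1+o(1))/\ln N$, and the M-FSIG attains it with $M=\lceil\ln N(\ln\ln N)^2\rceil$.

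**Index Terms**—Channel allocation, utility design, price of anarchy, random games, random assignment.

## I. Introduction

In a large ad hoc network no device knows the channel gains of the other links. The protocol designer can, however, choose the utility that each device maximizes. Since the devices cannot agree on which equilibrium to play, the guarantee of a design is the performance of its worst equilibrium.

Bistritz and Leshem [1] proposed this as a min-max criterion for the frequency-selective interference channel. In their M Frequency-Selective Interference Game (M-FSIG), each user chooses the least interfered of its $M$ best resource elements (REs). They proved that for a suitable $M=\Theta(\ln N)$, the pure price of anarchy (PPoA) tends to one in every interference regime. They gave no converse, and regarded optimization over all utilities as intractable.

The rate of convergence matters, because the whole multi-user diversity gain is only of order $\ln\ln N$ per user. It is not evident that a converse at the right scale exists. A utility may be discontinuous or non-monotone, and the exact interference level may reveal who occupies each RE. A design might use this information to destabilize every allocation that is not nearly optimal. We show that it cannot.

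### A. Contributions of this paper

All results concern the unweighted sum-rate with $N$ users, $N$ REs, and i.i.d. direct gains from the fading class of [1].

*1) The min-max value of utility design.* Unless interference is negligible, every design has, with high probability, either no pure equilibrium or a PPoA of at least $1+c/(\ln N\ln\ln N)$. Here $c>0$ is an absolute constant. We construct a game whose PPoA is at most $1+4/(\ln N\ln\ln N)$.

Optimal utilities are known for several worst-case resource allocation models [2], [3]. Those converses choose a bad instance, whereas ours must hold for a typical fading realization. The closest work on random channels after [1] concerns allocation with limited feedback [4] and max-min fair allocation [5]. It proves vanishing relative sum-rate loss for particular allocations, but no converse over utilities. Auctions [6] and learning rules with memory [7] can approach the optimal assignment. They do not conflict with our result, which concerns the worst equilibrium of a static game.

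*2) The exact limit of natural designs.* Both games in [1] never reward interference and treat RE labels symmetrically. With equal, fixed cross gains, every such design has a PPoA of at least $1+(1-o(1))/\ln N$. The M-FSIG, with lists slightly longer than in [1], matches this for all positive cross gains. The leading constant is one for every fading law in the class.

*3) Techniques.* Conditioning on an optimal basis of a random linear program goes back to Karp and to Dyer, Frieze and McDiarmid [8]. Mordant [9] recently derived an exact law of the assignment duals for uniform costs. Our count of near-optimal allocations is in the spirit of Aldous's essential uniqueness theorem [10]. We also use Radhakrishnan's entropy method [11], the fingerprint idea of Kleitman and Winston [12], a depth-first search argument from [13], and Milchtaich's insertion argument [14]. The list lengths in our game imitate Luby's soliton distribution [15].

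### B. Outline

Section II gives the model, and Section III reduces the sum-rate to an assignment problem with logarithmic costs. Section IV treats natural designs, Section V constructs the improved game, and Section VI proves the general converse. Section VII concludes. Auxiliary proofs are in the appendices.

## II. System Model

Each of $N$ users chooses one of $N$ REs. In a profile $\mathbf a$, user $n$ chooses $a_n$. A user is *lone* if nobody else chooses its RE, and *sharing* otherwise. We write $L=\ln N$, $[N]=\{1,\dots,N\}$ and $\ln^\pm t=\max(\pm\ln t,0)$. "W.h.p." means with probability tending to one as $N\to\infty$.

### A. Channel Gain Assumptions

The signal-to-noise ratios $X_{n,k}$ of user $n$ in RE $k$ are i.i.d. Their distribution function $F$ is fixed, continuous and *exponentially-dominated* [1]:
$$1-F(x)\sim\alpha x^\beta e^{-\lambda x^\gamma}\quad(x\to\infty),\qquad \alpha,\lambda,\gamma>0,\ \beta\in\mathbb R .$$
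This includes Rayleigh and Nakagami fading.

The cross gain $g_{m,n,k}>0$ is the interference-to-noise ratio that transmitter $m$ causes at receiver $n\ne m$ in RE $k$. The array $g$ is deterministic and may depend on $N$. The interference and the rate are
$$I_{n,k}(\mathbf a)=\sum_{m\ne n:\,a_m=k}g_{m,n,k},\qquad R_n(\mathbf a)=\ln\Big(1+\frac{X_{n,a_n}}{1+I_{n,a_n}(\mathbf a)}\Big).$$

**Definition II.1.** Interference is *non-negligible* if, for some $\omega_N\to\infty$, all but $o(N^3)$ cross gains are at least $\omega_N/L$.

Random cross gains that are independent of $X$ are covered by conditioning. For example, Rayleigh cross gains with means bounded away from zero are non-negligible w.h.p.

### B. Utility Designs and Performance

**Definition II.2.** A *design* gives each user a measurable utility $u_n(k,I)=u_n(k,I;X_{n,1},\dots,X_{n,N})$ for using RE $k$ under interference $I$. It may depend on $n$, $N$, $F$ and $g$. A design is *natural* if

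1. $u_n(k,I)$ is nonincreasing in $I$, and
2. $u_n(k,I)$ depends on $k$ and the direct gains only through $X_{n,k}$ and the sorted values of $X_{n,1},\dots,X_{n,N}$.

The form $u_n(k,I)$ is the one required in [1]. Let $W=\sum_nR_n$, and let $\mathcal P_e$ be the set of pure Nash equilibria (PNE). Then
$$\mathrm{PPoA}=\frac{\max_{\mathbf a}W(\mathbf a)}{\min_{\mathbf a\in\mathcal P_e}W(\mathbf a)},$$
with $\mathrm{PPoA}=\infty$ if $\mathcal P_e$ is empty.

## III. The Assignment Problem Behind the Sum-Rate

### A. Losses

Put $T_{n,k}=-N\ln F(X_{n,k})$, which is roughly the rank of RE $k$ for user $n$. These variables are i.i.d. exponential with mean $N$, so $\Pr(T_{n,k}\le t)\le t/N$. The row minima $\mu_n=\min_kT_{n,k}$ are i.i.d. exponential with mean one.

Let $\rho(y)=\ln(1+F^{-1}(\exp(-e^{-y})))$, so that $\ln(1+X_{n,k})=\rho(L-\ln T_{n,k})$. Define the scaled losses
$$J_n(\mathbf a)=\gamma L\,(\rho(L)-R_n(\mathbf a)),\qquad f(t)=\gamma L\,(\rho(L)-\rho(L-\ln t)).$$
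The function $f$ is nondecreasing, and $J_n\ge f(T_{n,a_n})$ with equality for lone users. Put $J=\sum_nJ_n$, $J^*=\min_{\mathbf a}J(\mathbf a)$ and $B_n=\max(0,-f(\mu_n))$.

**Lemma III.1.** We have $\gamma\rho(L)\sim\ln L$. For some $\varepsilon_N\to0$ and all large $N$:

1. $f(t)\ge\ln t-\varepsilon_N(1+|\ln t|)$ for $t\le N^2$, and $f(t)\le\ln t+\varepsilon_N(1+|\ln t|)$ for $|\ln t|\le\sqrt L$.
2. $|f(t)-\ln t|\le\varepsilon_N(t^{1/4}+t^{-1/4})$ for all $t>0$.
3. In every profile, $J_n\le2L\ln L$ and
$$J_n+B_n\ge\max\Big\{f(T_{n,a_n}),\ \tfrac{\gamma}{4}L\min(I_{n,a_n},1)\Big\}\ge0.$$

*Proof:* See Appendix A. ∎

### B. Prices

**Lemma III.2.** Consider an $r\times(r+1)$ matrix $T$ of i.i.d. exponentials with mean $N$. Almost surely there are positive *prices* $p_n,q_k$, unique up to $(p,q)\mapsto(tp,q/t)$, such that

- $p_nq_k\le T_{n,k}$ for all $n,k$, and
- for every column $j$, the *tight* pairs (those with equality) contain a matching of all rows that avoids $j$.

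The tight pairs form a spanning tree. Given this tree and its entries, the other differences $T_{n,k}-p_nq_k$ are i.i.d. exponential with mean $N$. Finally, $(\sum p_n)(\sum q_k)/N$ has the Gamma$(2r,1)$ law.

*Proof:* See Appendix A. ∎

We add an independent auxiliary column $0$ to our matrix and normalize its prices by $\sum_{k=0}^Nq_k=N$. By Lemma III.2, the law of large numbers and a union bound, w.h.p.
$$\sum_np_n\le3N,\qquad\sum_n\mu_n^{-1/2}\le3N,\qquad\sum_n\ln^-\mu_n\le N,\qquad\max_{n,k}T_{n,k}\le N^2.\tag{1}$$
On this event $\sum_nB_n=O(N)$, by Lemma III.1(2).

Define the *slack* $s_{n,k}=\ln(T_{n,k}/(p_nq_k))\ge0$ and the *cost* $C(\mathbf a)=\sum_n\ln T_{n,a_n}$. The tight matching that avoids column $0$ has the least cost among permutations. By Jensen's inequality and (1), this cost satisfies
$$C^*=\sum_{n=1}^N\ln p_n+\sum_{k=1}^N\ln q_k\le N\ln3 .$$
Along this matching, $T_{n,k}^{1/4}+T_{n,k}^{-1/4}\le2+p_n+q_k+\mu_n^{-1/2}$. Lemma III.1 therefore gives, w.h.p.,
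$$-O(N)\le J^*\le C^*+o(N).\tag{2}$$
Hence $\gamma L\max W=\gamma LN\rho(L)-J^*\sim NL\ln L$. Whenever a PNE exists, it follows that
$$1-\frac1{\mathrm{PPoA}}=(1+o(1))\,\frac{\max_{\mathbf a\in\mathcal P_e}J(\mathbf a)-J^*}{NL\ln L}.\tag{3}$$

### C. Two Standard Tools

We use McDiarmid's inequality [16]. If changing one of at most $N$ independent variables changes $Y$ by at most $d$, then each of the events $Y\ge\mathbb EY+t$ and $Y\le\mathbb EY-t$ has probability at most $e^{-2t^2/(Nd^2)}$.

**Lemma III.3** (after [13]). Suppose a directed graph on $v\ge4b$ vertices has an arc from $U$ to $U'$ for all disjoint sets $U,U'$ of size $b$. Then it has a directed cycle on more than $v-4b$ vertices.

*Proof:* Run depth-first search until there are as many finished vertices as unvisited ones. No arc leads from a finished vertex to an unvisited one, so each set has fewer than $b$ vertices. The stack is then a path on more than $v-2b$ vertices. Close it with an arc from its last $b$ vertices to its first $b$. ∎

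## IV. The M-FSIG Is Optimal Among Natural Designs

In the M-FSIG, $u_n(k,I)=\ln(1+x_n/(1+I))$ on the $M$ best REs of user $n$, where $x_n$ is its $M$-th largest direct gain. The utility is zero on other REs. This design is natural.

**Theorem IV.1 (Natural Designs Main Theorem).**

1. If all cross gains equal a constant $g_0>0$, then every natural design has $\mathrm{PPoA}\ge1+(1-o(1))/\ln N$ w.h.p.
2. W.h.p., the M-FSIG with $M=\lceil L(\ln L)^2\rceil$ has $\mathrm{PPoA}\le1+(1+o(1))/\ln N$ for all positive cross gains.

The lower bound has two cases. If many users accept few REs, some PNE has many collisions. Otherwise we can rotate almost all users onto REs of rank about $L$.

For the first case, consider a game whose utilities $v_n(k,j)$ are nonincreasing in the number $j$ of other users on RE $k$. A *partial profile* places only some of the users. Its *surplus* is $\sum_k\max(\ell_k-1,0)$, where $\ell_k$ is the number of users on RE $k$.

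**Lemma IV.2.** In such a game, suppose a partial profile has surplus $z$, and $y$ of its users have a profitable deviation. Then the full game has a PNE with surplus at least $z-y$. In particular, a PNE exists.

*Proof:* See Appendix B. ∎

*Proof of Theorem IV.1, Part 1:* Put $v_n(k,j)=u_n(k,jg_0)$, fix $0<\delta<1/6$, and let
$$w=\lceil N(\ln L)^2/L\rceil,\qquad D=2\lfloor L/(\ln L)^3\rfloor .$$
Then $wD=o(N)$ and $f(D/4)\sim\ln L$. By Lemma III.1(3), w.h.p. every profile with at least $w$ sharing users has $J\ge N\ln L$. By (2) and (3), it suffices to find a PNE that has $w$ sharing users or has $J\ge(1-6\delta-o(1))N\ln L$.

Let $\theta_n=\max_kv_n(k,1)$. The *home* of user $n$ is the maximizing RE, with ties broken by direct gain. The set $\mathcal L_n=\{k:v_n(k,0)\ge\theta_n\}$ contains the home. Call $n$ *short* if $|\mathcal L_n|\le D$.

Condition on the sorted values of every row. This determines who is short, while the maps from ranks to REs remain independent uniform bijections.

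*Case 1: at least $\delta N$ users are short.* Reveal all homes. They are independent and uniform, so by McDiarmid's inequality, w.h.p. $\Omega(N)$ REs are home to at least two short users. Using only the homes, choose a set $H$ of $2w$ such REs and two short users for each. Call this set of users $S$.

Let the users outside $S$ play an auxiliary game, in which $v_n(k,j)$ is replaced by $v_n(k,\max(j,1))$ for $k\in H$. Choose a PNE of this game as a function of their rows and of $H$. Then place just enough users of $S$ at their homes to bring every load in $H$ to at least two.

Users outside $S$ now receive their auxiliary payoffs, and their deviations pay no more than in the auxiliary game. So none of them can improve. A placed user $n\in S$ receives $\theta_n$, and can improve only if $\mathcal L_n$ contains an empty RE.

The surplus $z$ is at least $2w$, and at most $z+4w\le3z$ REs are empty. Given the homes and the rows outside $S$, the rest of each $\mathcal L_n$ with $n\in S$ is a uniformly random subset of the other REs. The expected number of users who can improve is thus at most $4w\cdot3zD/(N-1)=o(z)$. By Markov's inequality and Lemma IV.2, w.h.p. some PNE has surplus at least $z/2\ge w$, and hence at least $w$ sharing users.

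*Case 2: fewer than $\delta N$ users are short.* Let $P_n$ consist of the $D$ REs with the largest $v_n(k,0)$, with ties broken by direct gain. Let $Q_n$ consist of the $D/2$ weakest REs in $P_n$. Each is a uniformly random set of its size, independently across users. We use three facts that hold w.h.p.

- Every set $V$ of at most $w$ REs meets only $o(N)$ of the sets $P_n$. Indeed, let $e_k\sim\mathrm{Bin}(N,D/N)$ count the sets containing $k$. Then $\sum_{k\in V}e_k\le2Dw+\sum_k(e_k-2D)^+$, and the last sum has mean $o(N)$ by the Chernoff bound.
- Any $\lceil\delta N\rceil$ users and any $\lceil\delta N\rceil$ REs include a pair with $k\in Q_n$. This fails with probability at most $4^N(1-\delta)^{\delta ND/2}$.
- All but $o(N)$ users have $T_{n,k}\ge D/4$ throughout $Q_n$. Indeed, before conditioning, a row has more than $D/2$ entries below $D/4$ with probability $O(1/D)$.

Take any PNE $\mathbf a$. We may assume that it has fewer than $w$ sharing users, and hence fewer than $w$ empty REs. Let $U$ be the set of lone users who are not short and have no empty RE in $P_n$. Then $|U|\ge(1-\delta-o(1))N$.

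Draw an arc $n\to m$ in $U$ when $a_m\in Q_n$. Lemma III.3 gives a cycle on $(1-5\delta-o(1))N$ users. Move each of them to the RE of its successor.

The loads are unchanged, so unmoved users still cannot improve. A moved user is alone on an RE of $P_n\subseteq\mathcal L_n$ and receives at least $\theta_n$. It prefers no occupied RE, and all empty REs lie outside $P_n$. The new profile is therefore a PNE, and it has $J\ge(1-6\delta)Nf(D/4)-O(N)$. Since $\delta$ is arbitrary, Part 1 follows.

*Part 2:* By [1, Corollary V.4], if $M\ge(e+\varepsilon)L$ for a fixed $\varepsilon>0$, then w.h.p. the $M$-best lists admit a perfect matching. Such a matching is a PNE for every $g$.

We count sharing users as in [1]. Put $b=\lceil3N\ln M/M\rceil$. A PNE with at least $2b$ sharing users has $b$ empty REs that none of them lists. The probability that some $b$ users all avoid some $b$ REs is at most
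$$\binom Nb^2e^{-Mb^2/N}\le(e^2/M)^b\to0 .$$
By the Chernoff bound, w.h.p. every row has at least $M$ entries below $2M$. Every PNE then satisfies
$$J\le Nf(2M)+4bL\ln L=(1+o(1))N\ln L,$$
and (2) and (3) complete the proof. ∎

## V. A Guarded Game Beats Every Natural Design

To improve on Theorem IV.1 we give most users short lists, and use a single user to destabilize all profiles with collisions.

**Definition V.1 (Guarded Game).** Let $r=N-2$. For $n\le r$, let $\mathcal M_n$ consist of the $d_n=\min(r,\lceil6r/n\rceil)$ best REs of user $n$ among $1,\dots,r$. Let $\mathcal M_{N-1}=\{N-1\}$. For $n<N$,
$$u_n(k,I)=\begin{cases}2&k\in\mathcal M_n\text{ and }I=0,\\1&k=N,\\0&\text{otherwise.}\end{cases}$$
User $N$ is the *guard*. Its utility is zero on REs $1,\dots,r$, and for $I>0$,
$$u_N(N,0)=4,\quad u_N(N-1,I)=3,\quad u_N(N,I)=2,\quad u_N(N-1,0)=1 .$$

The design uses neither $F$ nor $g$, and users only sense whether an RE is occupied. Half of the lists have at most twelve REs.

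**Theorem V.2 (Guarded Game Main Theorem).** W.h.p., for all positive cross gains, the guarded game has a PNE, all its PNE are permutations, and
$$\mathrm{PPoA}\le1+\frac4{\ln N\ln\ln N}.$$

*Proof:* We determine the equilibria, prove that one exists, and bound their loss.

*Structure.* In a PNE, each user $n<N$ is either alone on a listed RE or on RE $N$. Suppose that user $N-1$ is on RE $N$. Then RE $N-1$ must be occupied, necessarily by the guard alone. The guard receives $1$ and could receive $2$, a contradiction.

So user $N-1$ is alone on RE $N-1$. The guard could receive $3$ there, so it must receive $4$, alone on RE $N$. Thus users $1,\dots,r$ form a perfect matching within their lists. Conversely, such a profile gives everyone maximal utility and is a PNE.

*Existence.* If no such matching exists, Hall's theorem gives $b$ REs and $r+1-b$ users who list none of them, with $1\le b<r$. User $n$ avoids $b$ given REs with probability at most $(1-b/r)^{6r/n}$. Put $\pi_j=(e^2(j/r)^4)^j$.

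For $b\le r/2$, the sum of $1/n$ over any $r+1-b$ users is at least $\ln(r/b)$. These cases contribute at most $(er/b)^{2b}(b/r)^{6b}=\pi_b$ to the union bound. For $j=r-b<r/2$, the contribution is at most $r(er/j)^{2j}(j/r)^{6(j+1)}\le r\pi_j$. Since $\pi_j\le e^2(j/r)^42^{1-j}$ for $j\le r/2$, the total is $O(r^{-3})$.

*Loss.* Users $n\le\sqrt N$ and the last two users contribute at most $O(\sqrt NL\ln L)$ to $J$. Every other user has $J_n\le f(\tau_n)$ in every PNE, where $\tau_n$ is the $d_n$-th smallest of $T_{n,1},\dots,T_{n,r}$. For these users,
$$\mu_n\le\tau_n,\qquad\mathbb E\tau_n=\sum_{i=0}^{d_n-1}\frac N{r-i}\le\frac{8N}n .$$
Lemma III.1(2) and Jensen's inequality give
$$\mathbb Ef(\tau_n)\le\ln(8N/n)+O\big(\varepsilon_N(N/n)^{1/4}\big),\qquad\mathbb Ef(\tau_n)^2=O\big((N/n)^{1/2}\big).$$
The $\tau_n$ are independent. By Chebyshev's inequality, w.h.p. every PNE has $J\le(1+\ln8+o(1))N$.

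Also, w.h.p. $J^*\ge\sum_nf(\mu_n)\ge-0.58N$, because $-\mathbb E\ln\mu_n$ is Euler's constant. Since $1+\ln8+0.58<4$, the result follows from (3). ∎

## VI. No Design Improves on the Order of the Guarded Game

**Theorem VI.1 (Converse Main Theorem).** There is an absolute constant $c>0$ such that, for non-negligible interference and every design, w.h.p.
$$\mathrm{PPoA}\ge1+\frac c{\ln N\ln\ln N}.$$

*Remark VI.2.* The scale $1/L$ in Definition II.1 cannot be lowered. Suppose that $\max g_{m,n,k}=o(1/L)$, and give each user positive utility only on its best RE. In the unique PNE, $J-J^*\le\gamma L\sum_nI_{n,a_n}$. This is $o(N)$ w.h.p., since on average $N-1$ ordered pairs of users have the same best RE.

The proof starts from a near-optimal PNE and builds a bad one. After fixing a small set of users, we find lists for the others, each depending only on its owner's row, within which they can exchange REs without leaving equilibrium. Lists that omit many good REs contain no near-optimal matching. Lists that omit few contain a long cycle of mediocre REs.

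### A. Near-Optimal Equilibria

Fix $0<\xi<1/10$. For a sequence $\eta_N\to0$, let $\mathcal F$ be the set of profiles with at most $\eta_NN$ sharing users and $C(\mathbf a)\le C^*+2\xi N$.

**Lemma VI.3.** For non-negligible interference there is a deterministic $\eta_N\to0$ such that w.h.p.:

1. Every profile with $J(\mathbf a)\le J^*+\xi N$ belongs to $\mathcal F$.
2. $|\mathcal F|\le e^{7\sqrt\xi N}$.
3. For all $\mathbf a\in\mathcal F$, $0<\sigma\le1$ and $|S|\le\sigma N$,
$$\sum_{n\in S}\ln^+T_{n,a_n}\le\big(3\xi+2\sigma\ln(1+3/\sigma)\big)N .$$

*Proof:* See Appendix C. ∎

User $n$, on RE $k$ with interference $I$, *vetoes* the pairs
$$Z_n(k,I)=\{(m,j):\ m\ne n,\ j\ne k,\ u_n(j,g_{m,n,j})>u_n(k,I)\}.$$
That is, $n$ would gain by moving to $j$ if $m$ were alone there. Put $Z_S(\mathbf a)=\bigcup_{n\in S}Z_n(a_n,I_{n,a_n}(\mathbf a))$. In a PNE, no lone user $m$ has $(m,a_m)\in Z_{[N]}(\mathbf a)$.

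**Lemma VI.4.** Let $\zeta=7\xi^{1/4}$. W.h.p. every PNE $\mathbf a\in\mathcal F$ has $|Z_{[N]}(\mathbf a)|\le\zeta^2N^2$.

*Proof:* See Appendix C. ∎

### B. A Dichotomy for Local Lists

Let $A_n\subseteq[N]$ be lists, and let $\Lambda\ge1$. For $k\in A_n$, let $\tilde c_{n,k}$ be $\ln T_{n,k}$ clipped to $[-\Lambda,\Lambda]$. For $k\notin A_n$, let $\tilde c_{n,k}=\Lambda$. Write $Y_A$ for the least $\tilde c$-cost of a permutation.

**Proposition VI.5.** There are absolute constants $\kappa,\nu>0$ and $\Lambda\ge1$, with $2e^{-\Lambda}\le\kappa$, such that the following holds for all large $N$. If each $A_n$ is a function of row $n$, then with probability at least $1-e^{-\nu N}$ at least one of these events occurs:

- **(A)** Any $\lceil N/10\rceil$ users and any $\lceil N/10\rceil$ REs include a pair with $k\in A_n$ and $1000\le T_{n,k}\le2000$.
- **(B)** $Y_A\ge\mathbb EC^*+2\kappa N$.

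In addition, $C^*=\mathbb EC^*+o(N)$ w.h.p.

*Proof:* See Appendix D. ∎

Neither event depends on the rows of users whose lists are always empty.

### C. Proof of Theorem VI.1

*Step 1: a union bound.* A *$\sigma$-record* consists of user sets $S_1\subseteq S$, a partial profile $\mathbf a_S$, and a set $V$ of REs, with $|S|,|V|\le\sigma N$. It is *cheap* if $\sum_{n\in S}\ln^+T_{n,a_n}\le\sqrt\sigma N$. Cheapness depends only on the rows in $S$. We have
$$\mathbb E\sum_k\min(1,T_{n,k}^{-2})\le\int_0^\infty\min(1,t^{-2})\,dt=2.\tag{4}$$
Hence the expected number of cheap $\sigma$-records is at most
$$\Big(\sum_{i\le\sigma N}\binom Ni\Big)^3e^{2\sqrt\sigma N}2^{\sigma N}\le e^{h(\sigma)N},$$
for a positive function $h$ with $h(\sigma)\to0$ as $\sigma\to0$. Suppose each record has a failure event of probability at most $e^{-2h(\sigma)N}$, conditionally on the rows in $S$. Then w.h.p. no cheap record fails.

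*Step 2: constants.* Choose $\sigma<1/20$ with $2h(\sigma)\le\nu$ and $4\Lambda\sigma<\kappa$. Take it small enough that $3x+2x\ln(1+3/x)\le\sqrt x$ for $0<x\le\sigma$. Next choose $\sigma_1\le\sigma/4$ with $2h(\sigma_1)\le\sigma^2/2$, and put $t_0=e^{12/\sigma_1}$. Finally choose $\xi\le\sigma_1$ with $\zeta t_0^2\le\sigma_1/3$. All these constants are absolute.

*Step 3: conflicts.* Given a record, compute $Z_{S_1}$ and $Z_S$ from the partial profiles $\mathbf a_{S_1}$ and $\mathbf a_S$, respectively. For $n\notin S_1$, call $(n,k)$ *light* if
$$T_{n,k}\le t_0,\qquad(n,k)\notin Z_{S_1},\qquad|Z_n(k,0)\setminus Z_{S_1}|\le\zeta N .$$
Join two users $n,m\notin S_1$ in a *conflict graph* if there are light pairs $(n,k)$ and $(m,j)$ with $(m,j)\in Z_n(k,0)$.

Condition on the rows in $S_1$. User $n$ has at most $t_0$ light pairs on average. Each vetoes at most $\zeta N$ pairs outside $Z_{S_1}$, and given row $n$, each of those is light with probability at most $t_0/N$. The expected number of edges is therefore at most $\zeta t_0^2N\le\sigma N/4$.

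Changing one row affects only the edges at one vertex, so it changes the minimum size of a vertex cover by at most one. By McDiarmid's inequality, a cover of size at most $3\sigma N/4$ exists except with probability $e^{-\sigma^2N/2}$. By Step 1, w.h.p. such a cover exists for every cheap $\sigma_1$-record with $S=S_1$.

*Step 4: lists.* Given a $\sigma$-record, let $V'=V\cup\{a_n:n\in S\}$. For $n\in S$ put $A_n=\emptyset$. For $n\notin S$, let $A_n$ consist of the REs $k\notin V'$ such that

- $(n,k)$ is light and is not in $Z_S$, and
- $u_n(k,0)\ge u_n(j,I_{n,j}(\mathbf a_S))$ for every $j\in V'$.

Given the rows in $S$, each list is a function of its owner's row. By Proposition VI.5 and Step 1, w.h.p. (A) or (B) holds for every cheap $\sigma$-record.

*Step 5: the record of an equilibrium.* Assume all the preceding high-probability events, and let $\mathbf a\in\mathcal F$ be a PNE. Start with $S_1$ equal to the sharing users together with those who have $T_{n,a_n}>t_0$. Lemma VI.3(3) gives $\sum_n\ln^+T_{n,a_n}\le4N$, so there are at most $\sigma_1N/3$ of the latter.

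While some $n\notin S_1$ has $|Z_n(a_n,0)\setminus Z_{S_1}|>\zeta N$, add it to $S_1$. By Lemma VI.4 this happens at most $\zeta N$ times. At the end $|S_1|\le\sigma_1N$, and $(n,a_n)$ is light for every $n\notin S_1$.

The $\sigma_1$-record $(S_1,S_1,\mathbf a_{S_1},\emptyset)$ is cheap by Lemma VI.3(3). Add its vertex cover from Step 3 to $S_1$ to obtain $S$, and let $V$ be the set of empty REs of $\mathbf a$. This gives a $\sigma$-record, cheap for the same reason. Since $\mathbf a$ is a PNE and all users outside $S$ are lone, $a_n\in A_n$ for every $n\notin S$.

Now permute the users outside $S$ among their REs so that each stays within its list. *The result is again a PNE.*

- A user in $S$ has the same utility as before and the same options in $V'$. It does not prefer an RE outside $V'$, because listed pairs are not in $Z_S$.
- A user outside $S$ does not prefer an RE in $V'$, by the definition of its list. It does not prefer any other RE, because listed pairs are light and no conflict edge avoids $S$.

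*Step 6: a bad equilibrium.* Extend the choices of the users outside $S$ to a permutation. Since $\mathbb E(\ln^-\mu_n-\Lambda)^+\le e^{-\Lambda}$, the law of large numbers gives, w.h.p.,
$$Y_A\le C(\mathbf a)+\sum_n(\ln^-\mu_n-\Lambda)^++2\Lambda|S|\le\mathbb EC^*+\big(2\xi+2e^{-\Lambda}+2\Lambda\sigma+o(1)\big)N .$$
By Step 2 this is less than $\mathbb EC^*+2\kappa N$. So (B) fails and (A) holds.

On the users outside $S$, draw an arc $n\to m$ when $a_m\in A_n$ and $T_{n,a_m}\ge1000$. Lemma III.3 gives a cycle on at least $N/2$ users. By Step 5, rotating along it gives a PNE $\mathbf a'$. By (1),
$$C(\mathbf a')\ge\tfrac N2\ln1000-N>2N>C^*+2\xi N ,$$
so $\mathbf a'\notin\mathcal F$.

Thus w.h.p. either there is no PNE or some PNE lies outside $\mathcal F$. In the second case its loss exceeds $J^*+\xi N$, by Lemma VI.3(1). Equation (3) proves the theorem with $c=\xi/2$. ∎

## VII. Conclusion

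For i.i.d. exponentially-dominated fading and non-negligible interference, the best achievable PPoA is $1+\Theta(1/(\ln N\ln\ln N))$. Among natural designs that must work in every interference regime, the best is $1+(1+o(1))/\ln N$, attained by the M-FSIG. The relative loss guaranteed by the best M-FSIG can therefore be reduced by a factor of order $\ln\ln N$, and no further.

These are asymptotic statements about equilibria. We claim neither a gain at practical network sizes nor convergence of fictitious play in the guarded game. Our constant $c$ is very small, and the exact constant for general designs remains open. So does the question of whether a monotone design that uses RE labels can beat $1/\ln N$ under equal cross gains.

## Appendix A: Proofs for Losses and Prices

*Proof of Lemma III.1:* The function $\phi(x)=\lambda x^\gamma-\beta\ln x-\ln\alpha$ is eventually increasing. Put $\psi(y)=\ln(1+\phi^{-1}(y))$, so that $\psi'(y)\sim1/(\gamma y)$. The tail assumption gives
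$$\rho(y)=\psi(y+o(1))=\psi(y)+o(1/y).$$
In particular $\gamma\rho(L)\sim\ln L$. Since rates are nonnegative, $f$ and $J_n$ are at most $2L\ln L$.

For $y=L-\ln t\ge\sqrt L$ we have $L/y\le2+L|\ln(L/y)|$. Hence, uniformly in this range,
$$f(t)=(1+o(1))L\ln(L/y)+o(1).$$
The quantity $L\ln(L/y)=-L\ln(1-(\ln t)/L)$ is at least $\ln t$ and has the same sign. It equals $(1+o(1))\ln t$ when $|\ln t|\le\sqrt L$. For $y<\sqrt L$, monotonicity gives $f(t)\ge2L$. This proves Part 1.

Part 2 follows from Part 1 when $|\ln t|\le\sqrt L$. For $\ln t>\sqrt L$, both $f(t)$ and $\ln t$ are nonnegative and $o(t^{1/4})$. For $\ln t<-\sqrt L$, we have $2\ln t\le f(t)\le0$ and $|\ln t|=o(t^{-1/4})$.

For Part 3, write $X=X_{n,a_n}$ and $I'=\min(I_{n,a_n},1)$. If $X<1$, then $J_n\ge\gamma L(\rho(L)-\ln2)\ge\gamma L$. If $X\ge1$, then
$$\ln(1+X)-R_n\ge\ln\Big(1+\frac{XI'}{1+I'+X}\Big)\ge\ln(1+I'/3)\ge I'/4 .$$
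Together with $J_n\ge f(T_{n,a_n})\ge-B_n$, this proves the claim. ∎

*Proof of Lemma III.2:* Consider the transportation problem with costs $\ln T_{n,k}$, in which each row supplies $r+1$ units and each column demands $r$. Let $(\ln p,\ln q)$ be an optimal dual solution. An optimal flow uses only tight pairs. A nonempty set $S$ of rows ships $(r+1)|S|$ units, so it has more than $|S|$ tight neighbors. Hall's theorem gives a matching that avoids any prescribed column.

For any prices with the two stated properties, $\prod_np_n\prod_{k\ne j}q_k$ is the least product of entries along a matching that avoids $j$. This determines the ratios of the $q_j$, and then $p_n=\min_kT_{n,k}/q_k$. Uniqueness follows.

A tight cycle would make two products of distinct entries equal, which has probability zero. Every row has at least two tight pairs. The tight graph is therefore a spanning tree with $2r$ edges.

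Fix a spanning tree with the matching property. Its entries determine all the products $p_nq_k$, and it is the tight graph exactly when every other entry exceeds the corresponding product. Memorylessness gives the stated conditional law.

Consequently $\sum T_{n,k}/N$, which is Gamma$(r(r+1),1)$, is the sum of $(\sum p_n)(\sum q_k)/N$ and an independent Gamma$(r(r+1)-2r,1)$ variable. Dividing Laplace transforms completes the proof. ∎

## Appendix B: Proof of Lemma IV.2

Consider an equilibrium among some of the users, with loads $\ell$, and put $\vartheta_n=\max_kv_n(k,\ell_k)$. Each placed user satisfies
$$v_n(a_n,\ell_{a_n}-1)\ge\vartheta_n.\tag{5}$$
Write $\mathbf e_k$ for the $k$-th unit vector.

*Adding a user gives an equilibrium with loads $\ell+\mathbf e_k$ for some $k$* (cf. [14]). The unplaced user $n$ goes to an RE attaining $\vartheta_n$ and is marked. If that RE holds an unmarked user, remove one such user and repeat with it. Nobody is marked twice, so the process ends. The final loads are $\ell+\mathbf e_k$, and everyone on $k$ is marked. Each user receives at least $\vartheta_n$, and no deviation pays more.

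*Deleting a user gives an equilibrium with loads $\ell-\mathbf e_k$ for some $k$.* Consider the profiles of the remaining users that have loads of this form and satisfy (5). At least one exists. Choose one that maximizes $\sum_nv_n(a_n,\ell_{a_n}-1)$. By (5), only a deviation to $k$ could be profitable. Such a deviation by $n$ would give loads $\ell-\mathbf e_{a_n}$, preserve (5), and increase the sum, a contradiction.

Now replace the $y$ users who can improve by dummies, each with utility one on its current RE and zero elsewhere. The partial profile becomes an equilibrium. Delete the dummies one at a time, losing at most one unit of surplus each time. Then add all missing users, which never lowers the surplus. ∎

## Appendix C: Proofs for Near-Optimal Equilibria

### A. Proof of Lemma VI.3

Assume (1) and (2).

*Part 1.* Suppose that $J(\mathbf a)\le J^*+\xi N$, so $J(\mathbf a)\le2N$. By (1), $\sum_n|\ln T_{n,a_n}|\le C(\mathbf a)+2N$. Lemma III.1(1) gives
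$$J(\mathbf a)\ge(1-\varepsilon_N)C(\mathbf a)-3\varepsilon_NN.$$
Hence $C(\mathbf a)\le J(\mathbf a)+o(N)\le C^*+2\xi N$.

We may assume $\omega_N\le L$. Let $\delta_NN^3$ be the number of cross gains below $\omega_N/L$. Choose $t_N\to\infty$ with $t_N\le L$ and $\delta_Nt_N^2\to0$. Call a user *poor* if $T_{n,a_n}>t_N$ or $I_{n,a_n}\ge\omega_N/L$. By Lemma III.1(3), a poor user has
$$J_n+B_n\ge\min\{f(t_N),\gamma\omega_N/4\}\to\infty .$$
The terms $J_n+B_n$ are nonnegative and sum to $O(N)$, so $o(N)$ users are poor.

The non-poor users who share only with poor users are no more numerous than the poor users. Any other non-poor sharing user $n$ gives a triple $(m,n,k)$ with $g_{m,n,k}<\omega_N/L$ and $T_{m,k},T_{n,k}\le t_N$. The total number of such triples does not depend on $\mathbf a$, and has mean at most $\delta_Nt_N^2N=o(N)$. Markov's inequality supplies the required $\eta_N$.

*Part 3.* By concavity, at most $\sigma N$ nonnegative numbers $x_i$ with sum at most $3N$ satisfy
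$$\sum_i\ln(1+x_i)\le\sigma N\ln(1+3/\sigma).\tag{6}$$
For $\mathbf a\in\mathcal F$, let $\mathcal S$ be the set of sharing users and $\mathcal V$ the set of REs not held by a lone user. Then $|\mathcal V|=|\mathcal S|\le\eta_NN$, and
$$C(\mathbf a)-C^*=\sum_{n\notin\mathcal S}s_{n,a_n}+\sum_{n\in\mathcal S}\ln T_{n,a_n}-\sum_{n\in\mathcal S}\ln p_n-\sum_{k\in\mathcal V}\ln q_k .$$
Apply (6) with $\sigma=\eta_N$ to $p_n$, $q_k$ and $\mu_n^{-1/2}$, noting that $\ln^-T_{n,k}\le2\ln(1+\mu_n^{-1/2})$. For large $N$ we obtain
$$\sum_{n\notin\mathcal S}s_{n,a_n}+\sum_{n\in\mathcal S}\ln^+T_{n,a_n}\le3\xi N.\tag{7}$$
Lone users hold distinct REs and satisfy $\ln^+T_{n,a_n}\le s_{n,a_n}+\ln(1+p_n)+\ln(1+q_{a_n})$. Part 3 follows from (6) and (7).

*Part 2.* A forest has at most one perfect matching on a given vertex set. A profile is therefore determined by $\mathcal S$, $\mathcal V$, $\mathbf a_{\mathcal S}$ and the non-tree pairs used by its lone users. With $\theta=1+\xi^{-1/2}\ge2$, inequality (7) yields
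$$|\mathcal F|\le e^{3\theta\xi N}\cdot\prod_{(n,k)\text{ non-tree}}\big(1+e^{-\theta s_{n,k}}\big)\cdot\sum_{|\mathcal S|=|\mathcal V|\le\eta_NN}\ \prod_{n\in\mathcal S}\sum_k\min(1,T_{n,k}^{-2}).$$
By (4), the last factor has mean $e^{o(N)}$. Given the tree and its entries, Lemma III.2 shows that the non-tree slacks are independent, with
$$\mathbb Ee^{-\theta s_{n,k}}\le\frac1N\int_0^\infty\Big(1+\frac y{p_nq_k}\Big)^{-\theta}dy=\frac{\sqrt\xi\,p_nq_k}N .$$
When $\sum p_n\le3N$, the middle factor thus has conditional mean at most $e^{3\sqrt\xi N}$. Markov's inequality, applied to each factor, gives w.h.p.
$$\ln|\mathcal F|\le(3\xi+6\sqrt\xi+o(1))N\le7\sqrt\xi N.\qquad∎$$

### B. Proof of Lemma VI.4

Condition on the unordered collection of rows. The rows are then dealt to the users by a uniformly random bijection. Viewed as a family of assignments of REs to rows, $\mathcal F$ does not depend on this bijection.

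Fix one member of $\mathcal F$, and condition also on which user receives each sharing row. The other $N'\ge(1-\eta_N)N$ users receive the lone rows by a uniform bijection. Let $\Omega$ be the set of these bijections for which the profile is a PNE with $|Z_{[N]}|>\zeta^2N^2$. We bound $|\Omega|$, assuming it is nonempty.

For a bijection in $\Omega$ and a lone user $m$, let $z_m$ count the REs $j$ that are held by lone users and have $(m,j)\in Z_{[N]}$. Then
$$\sum_mz_m\ge(\zeta^2-2\eta_N)N^2.$$
For each such pair, fix a user $n$ who vetoes it. The holder of $j$ differs from $m$, because the profile is a PNE. It also differs from $n$, because $j\ne a_n$.

Choose a bijection uniformly from $\Omega$, and reveal the rows of the lone users at independent uniform times in $[0,1]$. When $m$ is reached, its row must be an unrevealed one. Moreover, the RE of that row cannot be vetoed for $m$ by a sharing user or a revealed user, and these vetoes are known at that time.

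Fix the bijection and the time $t$ of user $m$. For each of the $z_m$ REs, the probability that its holder is unrevealed and its vetoer is known is at least $t(1-t)$. The expected number of candidate rows is therefore at most $1+(N'-1)(1-t)-z_mt(1-t)$. The entropy chain rule and Jensen's inequality give
$$\ln|\Omega|\le\mathbb E\sum_m\int_0^1\ln\big(1+(N'-1)(1-t)-z_mt(1-t)\big)\,dt .$$
Use $\ln(x-y)\le\ln x-y/N$ for $0\le y<x\le N$, and integrate:
$$\ln|\Omega|\le N'\ln N'-N'+O(L)-(\zeta^2-2\eta_N)N/6 .$$
Thus $|\Omega|/N'!\le e^{-\zeta^2N/6+o(N)}$. Since $\zeta^2/6>8\sqrt\xi$, a union bound with Lemma VI.3(2) completes the proof. ∎

## Appendix D: Proof of Proposition VI.5

Let $r_n$ be the probability that some $k\in[N]\setminus A_n$ has $T_{n,k}\le2000$, and put $\epsilon=10^{-9}$.

*Case 1: $\sum_nr_n\le\epsilon N$.* Fix $b=\lceil N/10\rceil$ users and $b$ REs. For large $N$, a row has no entry in $[1000,2000]$ on these REs with probability at most $e^{-90}$. So user $n$ supplies no pair as in (A) with probability at most $e^{-90}+r_n$. By independence and the arithmetic-geometric mean inequality, all $b$ users fail with probability at most
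$$(e^{-90}+10\epsilon)^b\le5^{-N}.$$
Hence (A) fails with probability at most $(4/5)^N$.

*Case 2: $\sum_nr_n>\epsilon N$.* Call $k\in[N]$ *critical* if, for some user $n$,
$$k\notin A_n,\qquad s_{n,k}=0,\qquad s_{m,k}\ge1\ \text{ for all }m\ne n .$$
Such a user is unique. We first show that many REs are critical on average.

Fix $n$ and $k$. Delete row $n$ and column $k$ from the $N\times(N+1)$ matrix, and let $p',q'$ be the prices of the remainder, with $\sum_jq'_j=N$. Extend them by
$$p'_n=\min_{j\ne k}\frac{T_{n,j}}{q'_j},\qquad q'_k=\frac{T_{n,k}}{p'_n},$$
and let $j^*$ attain the minimum. Suppose that
$$T_{m,k}\ge e\,p'_mq'_k\quad\text{for all }m\ne n.\tag{8}$$
Then all price inequalities hold in the full matrix. A tight matching that avoids $j\ne k$ is obtained by adding $(n,k)$ to the smaller matrix's matching that avoids $j$. One that avoids $k$ is obtained by adding $(n,j^*)$ to the matching that avoids $j^*$. By uniqueness, $p',q'$ are the prices of the full matrix up to scale. So (8) and $k\notin A_n$ make $k$ critical.

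The variable $p'_n$ is exponential with mean one, and $\mathbb E\sum_{m\ne n}p'_m\le2N$. Put $\delta=\epsilon/12000$. The event
$$G=\Big\{p'_n\ge\delta,\ \sum_{m\ne n}p'_m\le N/\delta\Big\}$$
is independent of $T_{n,k}$ and fails with probability at most $3\delta$. Therefore
$$\Pr(k\notin A_n,\ T_{n,k}\le2000,\ G)\ge\Pr(k\notin A_n,\ T_{n,k}\le2000)-6000\delta/N .$$
The event on the left is determined by row $n$ and the smaller matrix. Given these, (8) has probability $\exp(-eq'_k\sum_{m\ne n}p'_m/N)$, which is at least $\exp(-2000e/\delta^2)$ on that event. Summing over $n$ and $k$, the number $Q$ of critical REs satisfies
$$\mathbb EQ\ge4\kappa N,\qquad\kappa=\tfrac\epsilon8\exp(-2000e/\delta^2).$$

Every pair satisfies
$$\tilde c_{n,k}\ge\min\{\Lambda,\ \ln p_n+\ln q_k+\mathbf 1[k\text{ critical}]\},$$
and $(\ln p_n+\ln q_k+1-\Lambda)^+\le e^{(1-\Lambda)/2}(p_n+q_k)$. Summing along a permutation gives
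$$Y_A\ge C^*+Q-e^{(1-\Lambda)/2}\Big(N+\sum_np_n\Big).\tag{9}$$
Choose $\Lambda$ with $3e^{(1-\Lambda)/2}\le\kappa$, which also gives $2e^{-\Lambda}\le\kappa$. Then $\mathbb EY_A\ge\mathbb EC^*+3\kappa N$. Changing one row changes $Y_A$ by at most $2\Lambda$, so (B) fails with probability at most $e^{-\kappa^2N/(2\Lambda^2)}$. The choice $\nu=\kappa^2/(2\Lambda^2)$ covers both cases.

For the last assertion, take full lists and clipping level $L$ in place of $\Lambda$. Inequality (9) remains valid, and $Y_A\le C^*+\sum_n(\ln^-\mu_n-L)^+$. Hence $\mathbb E|Y_A-C^*|=o(N)$. McDiarmid's inequality gives $\mathbb E|Y_A-\mathbb EY_A|=O(L\sqrt N)$. Thus $\mathbb E|C^*-\mathbb EC^*|=o(N)$, and Markov's inequality completes the proof. ∎
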